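# Diffusivity Estimation for Semilinear SPDEs with Non-Diagonal and Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusivity of a semilinear stochastic partial differential equation (SPDE) is estimated from the first $N$ Fourier modes of one trajectory, observed continuously on a fixed time interval. The existing central limit theorems require noise that is diagonal in the eigenbasis of the leading operator, up to lower order terms. We obtain the same rate and asymptotic variance for arbitrary additive noise with non-degenerate projections, and for three classes of multiplicative noise that vary continuously in time. The estimator is of maximum likelihood type, is evaluated at a stopping time, and needs no model for the noise.

The nonlinearity must be of lower order relative to the noise. For asymptotic normality, it must in addition be sufficiently regular, or its first $N$ modes must be observed. The proof rests on a sharp lower bound for the observed Fisher information. For noise $\sigma(X)(1-\Delta)^{-\gamma}\mathrm dW$ on a torus of any dimension, with smooth positive $\sigma$, stopping is unnecessary.

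## 1 Introduction

Consider an evolution equation
$$\mathrm dX_t=\theta AX_t\,\mathrm dt+F(X)(t)\,\mathrm dt+B(X_t)\,\mathrm dW_t,\qquad 0\le t\le T, \tag{1.1}$$
where $-A$ has eigenvalues $\lambda_k$ with $\lambda_k/(\Lambda k^\beta)\to1$. In the spectral approach, the diffusivity $\theta>0$ is inferred from the projection $X^N$ of $X$ onto the first $N$ eigenfunctions.

The central result of Pasemann's dissertation [Pas21, Theorem 2.11] treats $B=\sigma(-A)^{-\gamma}$ with constant $\sigma$. If $F$ is of lower order, an optimally weighted estimator of maximum likelihood type satisfies
$$N^{\frac{1+\beta}2}(\hat\theta_N-\theta)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \Sigma=\frac{2\theta(1+\beta)}{T\Lambda}. \tag{1.2}$$
The proof compares the modes of $X$ with independent Ornstein–Uhlenbeck processes. This comparison is lost once the noise level depends on the position or on the state. Yet $\Sigma$ contains neither $\sigma$ nor $\gamma$, which suggests that the form of the noise may be inessential. We confirm this for large classes of dispersion operators.

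### Context and Literature

The spectral approach goes back to [HKR93, HR95], and [Cia18] is a survey. Non-commuting drift operators are treated in [LR99]. Nonlinear equations were first handled in [CGH11], by a splitting argument that was developed further in [PS20, Pas21]. The recent work [GCZ26] estimates a spatially varying diffusivity and a reaction function under diagonal additive noise, with conditions on the information as hypotheses.

Less is known for other noise. The papers [CL09, CCG20] study bilinear equations whose modes decouple. The closest result to ours is [Pas21, Theorem 3.22]. It admits $B=\sigma(-A)^{-\gamma}+\widetilde B(X)$, provided that the contribution of $\widetilde B$ to the $k$-th mode decays polynomially faster than $\lambda_k^{-\gamma-1/2}$. An estimator for general $B$ appears in [Pas21, (1.4)], where the growth and stabilization of its observed information are left as assumptions.

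For local measurements, [ACP23] allows additive noise with a local scaling limit. Janák and Reiß [JR24] treat multiplicative space-time white noise in dimension one. They weight by the observed quadratic variation and, for positive noise levels, find a limit variance that does not depend on the noise coefficient. Estimators based on variations under multiplicative noise are studied in [PT07, LHY26]. We are not aware of a version of (1.2) for noise that couples the modes at leading order.

### Main Results and Outline

Section 2 introduces three classes of noise, (N1)–(N3), and a condition (F) stating that the nonlinearity is of lower order relative to the noise. Under these conditions we prove the following.

- The observed Fisher information is at least $(1-o_{\mathbb P}(1))N^{1+\beta}/\Sigma$ (Theorem 3.5). Diagonal additive noise is therefore least favorable in these classes. For additive noise there is a non-asymptotic bound whose constants depend neither on $B$ nor on $X_0$ (Corollary 3.3).
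- A stopped estimator without tuning parameters satisfies (1.2), if the first $N$ modes of the nonlinearity are observed or the nonlinearity is sufficiently regular (Theorem 4.1). This is the main result.

Section 5 recovers the optimally weighted case of [Pas21, Theorem 2.11]. It also treats noise levels that vanish on null sets. Finally, it proves (1.2) without stopping for continuous solutions on a torus of any dimension, driven by $\sigma(X)(1-\Delta)^{-\gamma}\mathrm dW$ with smooth positive $\sigma$ (Theorem 5.4).

## 2 The Setting

Let $H$ be a separable Hilbert space, and let $A$ be self-adjoint and negative definite with compact resolvent. Choose an orthonormal basis with $-A\Phi_k=\lambda_k\Phi_k$ and $\lambda_1\le\lambda_2\le\dots$. We write $a_N\asymp b_N$ if $a_N/b_N\to1$, and assume $\lambda_k\asymp\Lambda k^\beta$ with $\Lambda,\beta>0$. The space $H_s$ carries the norm $\|\cdot\|_s=\|(-A)^{s/2}\cdot\|$.

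Let $P_N$ project onto the span of $\Phi_1,\dots,\Phi_N$, and let $L$ be the restriction of $-A$ to $P_NH$. Put
$$\ell_N:=\operatorname{tr}L\asymp\frac{N\lambda_N}{1+\beta},\qquad h_N:=\frac{T\ell_N}{2\theta}\asymp\frac{N^{1+\beta}}\Sigma .$$
For $a\le b$ we have
$$\|P_Ng\|_b\le\lambda_N^{(b-a)/2}\|g\|_a,\qquad \|(I-P_N)g\|_a\le\lambda_N^{(a-b)/2}\|g\|_b. \tag{2.1}$$

Let $W$ be a cylindrical Wiener process on $H$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. We regard the coefficients in (1.1) as processes $F_t$ and $B_t$, and always assume:

**(W)** $X$ is a continuous adapted process in $H$. The process $F$ is progressively measurable with paths in $L^2(0,T;H_s)$ for some $s\in\mathbb R$, and $B$ is an adapted family of bounded operators on $H$. For each $N$, the operator $B^N_t:=P_NB_t$ is continuous in $t$ and maps onto $P_NH$. With $X^N=P_NX$ and $F^N=P_NF$,
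$$\mathrm dX^N_t=(-\theta LX^N_t+F^N_t)\,\mathrm dt+B^N_t\,\mathrm dW_t. \tag{2.2}$$

For a surjective $D:H\to P_NH$, let $D^+=D^*(DD^*)^{-1}$. Then $D^+y$ is the solution of $Du=y$ with least norm. The matrix $Q_t:=B^N_t(B^N_t)^*$ is the derivative of the quadratic covariation of $X^N$, so it is observed. We set
$$|y|_t:=\|(B^N_t)^+y\|=\langle Q_t^{-1}y,y\rangle^{1/2},\qquad I_N(t):=\int_0^t|LX^N_u|_u^2\,\mathrm du,$$
and call $I_N$ the observed Fisher information.

Each of the following noise classes comes with a deterministic reference norm $|\cdot|_*$ on $P_NH$. Throughout, $\gamma\ge0$ and $s^*:=1+2\gamma-1/\beta$.

**(N1)** $B_t=\bar BR_t$, where $\bar B$ is a deterministic bounded operator. The process $R$ is adapted, continuous in operator norm, and has invertible values. Here $|y|_*:=\|(P_N\bar B)^+y\|$.

**(N2)** $H=L^2(\mathcal D)$ for a bounded domain $\mathcal D$, with $\sup_x\sum_{k\le N}\Phi_k(x)^2=O(N)$, and $B_t=(-A)^{-\gamma}\sigma_t$. The field $\sigma$ acts by multiplication, is adapted, and is continuous on $[0,T]\times\overline{\mathcal D}$. For every $t$, $\sigma_t\ne0$ almost everywhere. Here $|y|_*:=\|y\|_{2\gamma}$.

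**(N3)** $B_t=m_t(-A)^{-\gamma}$, where the $m_t$ are adapted, self-adjoint and positive on $H$, and $X_0\in H_{s^*-1}$. For some $r\in[0,2\gamma]$ with $r>s^*-1$, the $m_t$ are bounded and invertible on both $H$ and $H_r$, and continuous in $t$ for the norm $\|\mu\|_{0,r}:=\|\mu\|_{H\to H}+\|\mu\|_{H_r\to H_r}$. Here $|y|_*:=\lambda_N^{\gamma-r/2}\|y\|_r$.

Taking $R=I$ in (N1) gives every additive noise compatible with (W). The condition on the nonlinearity is:

**(F)** $\ell_N^{-1}\int_0^T|F^N_t|_*^2\,\mathrm dt\to0$ in probability.

**Lemma 2.1.** *Assume (N2), (N3), or (N1) with $\bar B=(-A)^{-\gamma}$. Then $|P_Nz|_*^2=o(\ell_N)$ for $z\in H_{s^*-2}$. If $F\in L^2(0,T;H_{s^*-2})$ a.s., then the convergence in (F) holds a.s.*

*Proof.* With $r=2\gamma$ in the cases (N1) and (N2),
$$|P_Nz|_*^2=\lambda_N^{1+1/\beta}\sum_{k\le N}(\lambda_k/\lambda_N)^{r-s^*+2}\lambda_k^{s^*-2}\langle z,\Phi_k\rangle^2 .$$
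Since $r-s^*+2>0$ and $\lambda_N^{1+1/\beta}=O(\ell_N)$, both claims follow by dominated convergence. □

We also need a form of Lenglart's inequality [Len77].

**Lemma 2.2.** *Let $U,V$ be non-negative, non-decreasing, continuous and adapted. Suppose $U\le V+M$ for a continuous local martingale $M$ with $M_0=0$. Then $\mathbb P(U_T>a)\le b/a+\mathbb P(V_T\ge b)$ for $a,b>0$.*

*Proof.* Let $\nu=\inf\{t:V_t\ge b\}\wedge T$. The process $M$ stopped at $\nu$ is bounded below by $-b$, so it is a supermartingale. Hence $\mathbb E[U_\nu\mathbf 1_{\{V_0<b\}}]\le b$. Now apply Markov's inequality. □

Two standard facts will be quoted.

**(G)** Let $\zeta$ be a Gaussian element of a separable Hilbert space, with arbitrary mean and a covariance operator of norm at most $v$. Then $\operatorname{Var}\|\zeta\|\le v$ and $\mathbb P(\|\zeta\|<\mathbb E\|\zeta\|-x\sqrt v)\le e^{-x^2/2}$ for $x\ge0$. This follows from [BLM13, Theorems 3.20 and 5.6] by finite-dimensional approximation.

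**(M)** If $M^N$ are continuous local martingales with $M^N_0=0$ and $\langle M^N\rangle_T\to1$ in probability, then $M^N_T\xrightarrow d\mathcal N(0,1)$ [Pas21, Theorem A.1].

## 3 The Observed Fisher Information

This section bounds $I_N(T)$ from below without diagonalizing the noise. The tool is a quadratic Lyapunov function, used as in the theory of dissipative linear systems [Wil72].

### 3.1 Frozen Noise

For a surjective $\hat B:H\to P_NH$, define
$$\hat Q:=\hat B\hat B^*,\qquad C:=\int_0^\infty e^{-uL}\hat Qe^{-uL}\,\mathrm du,\qquad K:=\hat B^*C^{-1}.$$
Then $C$ is positive definite and $LC+CL=\hat Q$. For $c>0$ and $a\in\mathbb R$, the integral formula shows that
$$\hat Q\ge cL^{-a}\quad\text{implies}\quad C^{-1}\le 2c^{-1}L^{a+1}. \tag{3.1}$$

**Lemma 3.1.** *For $y\in P_NH$:*

*(i) $\|C^{-1/2}\hat B\|_{\rm HS}^2=2\ell_N$.*

*(ii) $\|Ky\|^2=2\langle C^{-1}y,Ly\rangle=2\langle Ky,\hat B^+Ly\rangle$.*

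*(iii) $\|Ky\|\le2\|\hat B^+Ly\|$.*

*Proof.* We have $\operatorname{tr}(C^{-1}\hat Q)=\operatorname{tr}(C^{-1}LC+L)=2\ell_N$, which is (i). Part (ii) follows from $C^{-1}\hat QC^{-1}=C^{-1}L+LC^{-1}$ and $\hat B\hat B^+=I$. The Cauchy–Schwarz inequality gives (iii). □

Fix a deterministic partition $0=t_0<\dots<t_m=T$ and surjective, $\mathcal F_{t_j}$-measurable operators $\hat B_j:H\to P_NH$. For $t\in[t_j,t_{j+1})$, let $\hat B_t=\hat B_j$, with associated operators $C_t$ and $K_t$. Set
$$\mathcal A:=\int_0^T\|C_t^{-1/2}(B^N_t-\hat B_t)\|_{\rm HS}^2\,\mathrm dt,\qquad \mathcal B:=\int_0^T\|\hat B_t^+F^N_t\|^2\,\mathrm dt,\qquad \mathcal J:=\int_0^T\|\hat B_t^+LX^N_t\|^2\,\mathrm dt .$$

**Proposition 3.2.** *Let $x\ge0$ and $a,b>0$. Outside an event of probability at most $me^{-x^2/2}+b/a+\mathbb P(\mathcal A\ge b)$,*
$$\sqrt{\mathcal J}\ \ge\ \Big(h_N-\frac{mN}{4\theta^2}\Big)_+^{1/2}-\frac{\sqrt m(1+x)+\sqrt{\mathcal B}}\theta-\sqrt{\frac a{4\theta}} . \tag{3.2}$$

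*Proof.* On each interval $[t_j,t_{j+1})$, write $X^N=Y^{(1)}+Y^{(2)}+Y^{(3)}$. Each summand solves
$$\mathrm dY_t=(-\theta LY_t+\hat B_jw_t)\,\mathrm dt+D_t\,\mathrm dW_t,$$
with the following data:

| | value at $t_j$ | $w_t$ | $D_t$ |
|---|---|---|---|
| $Y^{(1)}$ | $X^N_{t_j}$ | $0$ | $\hat B_j$ |
| $Y^{(2)}$ | $0$ | $\hat B_j^+F^N_t$ | $0$ |
| $Y^{(3)}$ | $0$ | $0$ | $B^N_t-\hat B_j$ |

For any equation of this form, Itô's formula and Lemma 3.1(ii) give
$$\mathrm d\langle C^{-1}Y,Y\rangle=\big(-\theta\|KY\|^2+2\langle KY,w\rangle+\|C^{-1/2}D\|^2_{\rm HS}\big)\mathrm dt+2\langle C^{-1}Y,D\,\mathrm dW\rangle. \tag{3.3}$$
By Lemma 3.1(iii), with norms in $L^2(0,T;H)$,
$$2\sqrt{\mathcal J}\ge\|KY^{(1)}\|_{L^2}-\|KY^{(2)}\|_{L^2}-\|KY^{(3)}\|_{L^2}. \tag{3.4}$$

*Step 1: the drift.* Let $D=0$ and $Y_{t_j}=0$. Integrating (3.3) over $[t_j,t_{j+1})$ gives $\theta\|KY\|_{L^2}^2\le2\|KY\|_{L^2}\|w\|_{L^2}$. Thus the linear map $\mathcal T_j:w\mapsto KY$ on $L^2(t_j,t_{j+1};H)$ has norm at most $2/\theta$. In particular, $\|KY^{(2)}\|_{L^2}\le2\sqrt{\mathcal B}/\theta$.

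*Step 2: the Gaussian part.* Work conditionally on $\mathcal F_{t_j}$. Then $KY^{(1)}$ is a Gaussian element of $L^2(t_j,t_{j+1};H)$. By the stochastic Fubini theorem its covariance is $\mathcal T_j\mathcal T_j^*$, which has norm at most $4/\theta^2$.

The centered part $\bar Y_t$ of $Y^{(1)}_t$ has covariance $\int_0^{t-t_j}e^{-\theta uL}\hat Qe^{-\theta uL}\mathrm du\le C/\theta$. Hence $\mathbb E\langle C^{-1}\bar Y_t,\bar Y_t\rangle\le N/\theta$. Taking expectations in (3.3) and using Lemma 3.1(i), we find
$$\theta\,\mathbb E\int_{t_j}^{t_{j+1}}\|K\bar Y_t\|^2\,\mathrm dt\ge2(t_{j+1}-t_j)\ell_N-N/\theta .$$
Adding the mean can only increase the second moment. Therefore $g_j:=\frac12\|KY^{(1)}\|_{L^2(t_j,t_{j+1};H)}$ satisfies
$$\mathbb Eg_j^2\ge a_j^2:=\Big(\frac{(t_{j+1}-t_j)\ell_N}{2\theta}-\frac N{4\theta^2}\Big)_+ .$$
By (G), $\operatorname{Var}g_j\le\theta^{-2}$, so $\mathbb Eg_j\ge a_j-1/\theta$. Again by (G), $g_j\ge a_j-(1+x)/\theta$ with probability at least $1-e^{-x^2/2}$. Minkowski's inequality now shows that, with probability at least $1-me^{-x^2/2}$,
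$$\tfrac12\|KY^{(1)}\|_{L^2}\ge\Big(h_N-\frac{mN}{4\theta^2}\Big)_+^{1/2}-\frac{\sqrt m(1+x)}\theta .$$

*Step 3: the remaining noise.* Sum (3.3) for $Y^{(3)}$ over the intervals and discard the non-negative terminal values. For all $t\le T$ this gives
$$\theta\int_0^t\|K_uY^{(3)}_u\|^2\,\mathrm du\le\int_0^t\|C_u^{-1/2}(B_u^N-\hat B_u)\|_{\rm HS}^2\,\mathrm du+M_t$$
with a continuous local martingale $M$. By Lemma 2.2, $\|KY^{(3)}\|_{L^2}^2\le a/\theta$ outside an event of probability at most $b/a+\mathbb P(\mathcal A\ge b)$. Inserting the three bounds in (3.4) proves (3.2). □

For additive noise take $m=1$ and $\hat B_0=P_NB$. Then $Y^{(3)}=0$, and we obtain:

**Corollary 3.3.** *Let $B$ be deterministic and constant. For every $N$, every $x\ge0$ and every initial condition, with probability at least $1-e^{-x^2/2}$,*
$$\sqrt{I_N(T)}\ge\Big(h_N-\frac N{4\theta^2}\Big)_+^{1/2}-\frac1\theta\bigg(1+x+\Big(\int_0^T|F^N_t|_t^2\,\mathrm dt\Big)^{1/2}\bigg).$$

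### 3.2 Estimates under (N3)

In case (N3), $m_t$ need not preserve $H_{2\gamma}$. We therefore compare the norms $|\cdot|_s$ and $|\cdot|_t$ up to an error in the stronger norm $|\cdot|_*$. For $D:H\to P_NH$ put
$$\|D\|_*^2:=\lambda_N^{2\gamma-r}\|L^{(r+1)/2}D\|_{\rm HS}^2 .$$

**Lemma 3.4.** *Assume (N3). There are an a.s. finite random variable $c$ and a constant $c_0$, both independent of $N$, such that:*

*(i) For all $s,t\in[0,T]$ and $y\in P_NH$, we have $|y|_t\le c|y|_*$ and $|y|_s\le|y|_t+c\|m_t-m_s\|_{0,r}|y|_*$.*

*(ii) For every operator $\mu$ bounded on $H$ and $H_r$, we have $\|P_N\mu(-A)^{-\gamma}\|_*^2\le c_0\ell_N\|\mu\|_{0,r}^2$.*

*(iii) If $\mathrm dY=(-\theta LY+f)\mathrm dt+D\,\mathrm dW$ in $P_NH$, there is a continuous local martingale $M$ with $M_0=0$ and*
$$\theta\int_0^t|LY_u|_*^2\,\mathrm du\le|L^{1/2}Y_0|_*^2+\int_0^t\big(\theta^{-1}|f_u|_*^2+\|D_u\|_*^2\big)\mathrm du+M_t. \tag{3.5}$$
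*Under (F), it follows that $\int_0^T|LX^N_t|_*^2\,\mathrm dt=O_{\mathbb P}(\ell_N)$.*

*Proof.* (i) By definition, $|y|_t=\min\{\|g\|_{2\gamma}:P_Nm_tg=y\}$. Let $G_t$ be the restriction of $P_Nm_t$ to $P_NH$. Since $m_t$ is uniformly positive, $\|G_t^{-1}\|\le c$. Whenever $P_Nm_tg=y$, we have $G_t^{-1}y-P_Ng=G_t^{-1}P_Nm_t(I-P_N)g$. As in Céa's lemma, (2.1) then gives
$$\|G_t^{-1}y-P_Ng\|_r\le c\lambda_N^{r/2}\|(I-P_N)g\|. \tag{3.6}$$

First take $g=m_t^{-1}y$. Then (3.6) and (2.1) yield $\|G_t^{-1}y\|_r\le c\|g\|_r\le c\|y\|_r$. Consequently $|y|_t\le\|G_t^{-1}y\|_{2\gamma}\le c|y|_*$.

Next let $g$ be the minimizer for $|y|_t$. Then (3.6) and (2.1) yield
$$\|g\|_r\le c\|y\|_r+c\lambda_N^{r/2-\gamma}|y|_t\le c\|y\|_r .$$
The element $g'=g+G_s^{-1}P_N(m_t-m_s)g$ solves $P_Nm_sg'=y$, and
$$\|g'-g\|_{2\gamma}\le c\lambda_N^{\gamma-r/2}\|m_t-m_s\|_{0,r}\|g\|_r .$$
This proves the second inequality.

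(ii) Split the Hilbert–Schmidt sum at $k=N$. By (2.1), the left-hand side is at most
$$\lambda_N^{2\gamma-r+1}\|\mu\|_{0,r}^2\sum_{k\le N}\lambda_k^{r-2\gamma}+\lambda_N\|P_N\mu\|_{\rm HS}^2 .$$
The sum is $O(N\lambda_N^{r-2\gamma})$ because $\beta(r-2\gamma)>-1$. Moreover, $\|P_N\mu\|_{\rm HS}^2\le N\|\mu\|_{0,r}^2$.

(iii) Apply Itô's formula to $|L^{1/2}Y|_*^2$ and use $2|LY|_*|f|_*\le\theta|LY|_*^2+\theta^{-1}|f|_*^2$. For $Y=X^N$, the terms on the right of (3.5) other than $M$ are $O_{\mathbb P}(\ell_N)$, by Lemma 2.1, (F) and (ii). Lemma 2.2 finishes the proof. □

### 3.3 The Lower Bound

**Theorem 3.5.** *Assume (F) and one of (N1), (N2), (N3). Then $\mathbb P(I_N(T)\ge(1-\delta)h_N)\to1$ for every $\delta>0$.*

*Proof.* It suffices to find, for each $\epsilon>0$, a partition independent of $N$ and operators $\hat B_j$ such that for all large $N$, with probability at least $1-\epsilon$,
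$$\mathcal A<\epsilon\ell_N,\qquad\mathcal B\le\epsilon\ell_N,\qquad\sqrt{\mathcal J}\le(1+\epsilon)\sqrt{I_N(T)}+\sqrt{\epsilon\ell_N}. \tag{3.7}$$
Indeed, use Proposition 3.2 with $x=\sqrt{\ln N}$, $b=\epsilon\ell_N$ and $a=\sqrt\epsilon\,\ell_N$. Since $N=o(\ell_N)$, with probability at least $1-2\epsilon-\sqrt\epsilon-o(1)$ we get
$$(1+\epsilon)\sqrt{\frac{I_N(T)}{\ell_N}}\ge\sqrt{\frac T{2\theta}}-o(1)-\Big(1+\frac1\theta\Big)\sqrt\epsilon-\frac{\epsilon^{1/4}}{2\sqrt\theta}.$$
Letting $\epsilon\to0$ gives the claim.

In each case below, $\omega$ is a supremum over all $j$ and $t\in[t_j,t_{j+1})$. By uniform continuity, it tends to zero a.s. with the mesh of the partition.

*Case (N1).* Take $\hat B_j=B^N_{t_j}$ and $\omega=\sup\|R_{t_j}^{-1}R_t-I\|$. Since $B^N_t=\hat B_jR_{t_j}^{-1}R_t$, Lemma 3.1(i) gives $\mathcal A\le2T\omega^2\ell_N$. The least norm property gives
$$\|\hat B_j^+y\|\le(1+\omega)|y|_t,\qquad\|\hat B_j^+y\|\le\|R_{t_j}^{-1}\|\,|y|_* .$$
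Together with (F), this proves (3.7) for a sufficiently fine partition.

*Case (N2).* Fix $\kappa>0$. Let $\hat\sigma_j=\sigma_{t_j}$ where $|\sigma_{t_j}|\ge\kappa$, and $\hat\sigma_j=\kappa$ elsewhere. Take $\hat B_j=L^{-\gamma}P_N\hat\sigma_j$ and $\omega=\sup\|\sigma_t-\sigma_{t_j}\|_\infty$.

Then $\hat B_j\hat B_j^*\ge\kappa^2L^{-2\gamma}$, so $\mathcal B=o_{\mathbb P}(\ell_N)$ by (F). If $B_t^Nu=y$, then $\hat B_j(\sigma_tu/\hat\sigma_j)=y$, and $|\sigma_t/\hat\sigma_j|\le1+\omega/\kappa$. Hence $\sqrt{\mathcal J}\le(1+\omega/\kappa)\sqrt{I_N(T)}$.

On $\{\omega\le\kappa\}$ we have $|\sigma_t-\hat\sigma_j|\le\omega+2\kappa\mathbf 1_{\{|\sigma_t|<2\kappa\}}$. By (3.1) and the eigenfunction bound, there is a constant $c_1$, independent of $N$, $\kappa$ and the partition, such that
$$\mathcal A\le\frac2{\kappa^2}\sum_j\int_{t_j}^{t_{j+1}}\sum_{k\le N}\lambda_k\|(\sigma_t-\hat\sigma_j)\Phi_k\|^2\,\mathrm dt\le c_1\ell_N\Big(\frac{\omega^2}{\kappa^2}+\int_0^T\big|\{|\sigma_t|<2\kappa\}\big|\,\mathrm dt\Big).$$
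The last integral tends to zero a.s. as $\kappa\to0$. Choosing first $\kappa$ and then the partition yields (3.7).

*Case (N3).* Take $\hat B_j=B^N_{t_j}$ and $\omega=\sup\|m_t-m_{t_j}\|_{0,r}$. Lemma 3.4(i) gives $\mathcal B=o_{\mathbb P}(\ell_N)$. With (3.1) it also gives $C_t^{-1}\le c\lambda_N^{2\gamma-r}L^{r+1}$. Thus $\mathcal A\le c\,\omega^2\ell_N$ by Lemma 3.4(ii). Finally,
$$\sqrt{\mathcal J}\le\sqrt{I_N(T)}+c\,\omega\Big(\int_0^T|LX^N_t|_*^2\,\mathrm dt\Big)^{1/2}.$$
Neither $c$ nor the last integral depends on the partition, so (3.7) follows from Lemma 3.4(iii). □

**Remark 3.6.**

(i) The excess information is a commutator. By Lemma 3.1(ii), the vector $\hat B^+Ly-\frac12Ky=\frac12\hat B^+(LC-CL)C^{-1}y$ is orthogonal to $Ky$. If $Y$ has the stationary law $\mathcal N(0,C/\theta)$, this gives
$$\mathbb E\|\hat B^+LY\|^2=\frac{\ell_N}{2\theta}+\frac1{4\theta}\big\|\hat B^+(LC-CL)C^{-1/2}\big\|_{\rm HS}^2 .$$
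The second term vanishes exactly when $\hat Q$ commutes with $L$. Up to a factor, it is the entropy production rate of the Ornstein–Uhlenbeck process, see [GL19].

(ii) Some restriction on state-dependent noise is needed. For the system $\mathrm dx_k=-\theta\lambda_kx_k\mathrm dt+(1+\kappa\lambda_kx_k^2)^{1/2}\mathrm dW_k$, we have $I_N(T)\le T\ell_N/\kappa$ on every path. For $\kappa>2\theta$ this is a fixed proper fraction of $h_N$.

## 4 Diffusivity Estimation

Let $\hat F^N$ be a progressively measurable substitute for $F^N$, with paths in $L^2(0,T;P_NH)$. Following [Pas21], we use the superscripts "full", "part" and "lin" for the choices $P_NF(X)$, $P_NF(X^N)$ and $0$. Define
$$S_N(t):=-\int_0^t\big\langle Q_u^{-1}LX^N_u,\ \mathrm dX^N_u-\hat F^N_u\,\mathrm du\big\rangle,\qquad\hat\theta_N:=\frac{S_N(T)}{I_N(T)} .$$
For $B=\sigma(-A)^{-\gamma}$, these are the estimators of [Pas21, Section 2.3] with the optimal contrast parameter $\alpha=\gamma$.

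Theorem 3.5 does not assert that $I_N(T)/h_N$ converges. We enforce convergence by stopping:
$$\tau_N:=\inf\{t:S_N(t)\ge T\ell_N/2\}\wedge T,\qquad\check\theta_N:=\frac{S_N(\tau_N)}{I_N(\tau_N)} .$$
This is a variant of the classical sequential estimator [LS01, Chapter 17], which stops when the information reaches a given level. Stopping the numerator instead allows a level that does not involve $\theta$. Both denominators are positive, because $X^N$ has non-degenerate quadratic variation.

The error made by using $\hat F^N$ is measured by
$$E_N:=\Big(\int_0^T|F^N_t-\hat F^N_t|_t^2\,\mathrm dt\Big)^{1/2}.$$
Let $\Pi^n_t=(B^n_t)^+B^n_t$ be the orthogonal projection onto the range of $(B^n_t)^*$. For asymptotic normality we use the following condition, with norms in $L^2(0,T;H)$.

**(C)** $F^N_t-\hat F^N_t=B^N_tu^N_t$, where $\|u^N\|_{L^2}=O_{\mathbb P}(1)$ and, for every $\epsilon>0$,
$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\big(\|(I-\Pi^n)u^N\|_{L^2}>\epsilon\big)=0 .$$

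The full estimators always satisfy (C). The linear estimators satisfy it whenever $F_t=B_tu_t$ with $u\in L^2(0,T;H)$ a.s. To see this, take $u^N_t=\lim_n\Pi^n_tu_t$ and use dominated convergence.

**Theorem 4.1.** *Assume (F) and one of (N1), (N2), (N3).*

*(i) If $E_N=o_{\mathbb P}(N^{(1+\beta)/2})$, then $\hat\theta_N$ and $\check\theta_N$ are consistent, with errors $O_{\mathbb P}\big((1+E_N)N^{-(1+\beta)/2}\big)$.*

*(ii) Under (C),*
$$N^{\frac{1+\beta}2}(\check\theta_N-\theta)\xrightarrow d\mathcal N\Big(0,\frac{2\theta(1+\beta)}{T\Lambda}\Big),\qquad\sqrt{I_N(\tau_N)}\,(\check\theta_N-\theta)\xrightarrow d\mathcal N(0,1). \tag{4.1}$$

*(iii) Under (C), for $x>0$ and a standard normal variable $\xi$,*
$$\limsup_{N\to\infty}\mathbb P\big(N^{\frac{1+\beta}2}|\hat\theta_N-\theta|>x\sqrt\Sigma\big)\le2\,\mathbb P(|\xi|>x).$$
*If in addition $I_N(T)/h_N\to1$ in probability, then $\hat\theta_N$ satisfies (1.2).*

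*(iv) Let $B_t\equiv\bar B$ in (N1), and let the convergence in (F) hold a.s. Then a.s.*
$$\hat\theta_N-\theta=O\big((\sqrt{\ln N}+E_N)N^{-(1+\beta)/2}\big).$$

*Proof.* Put $Z^N_t=(B^N_t)^+LX^N_t$. By (2.2),
$$S_N(t)=\theta I_N(t)-M_N(t)-\operatorname{bias}_N(t), \tag{4.2}$$
where
$$M_N(t)=\int_0^t\langle Z^N_u,\mathrm dW_u\rangle,\qquad\operatorname{bias}_N(t)=\int_0^t\langle Q_u^{-1}LX^N_u,F^N_u-\hat F^N_u\rangle\,\mathrm du .$$
We have $\langle M_N\rangle=I_N$ and $|\operatorname{bias}_N(t)|\le E_N\sqrt{I_N(t)}$. By the Dambis–Dubins–Schwarz theorem, $M_N(t)=w_N(I_N(t))$ for a Brownian motion $w_N$, possibly on an enlarged space. Brownian scaling gives
$$\sup_{t\le T}\frac{|M_N(t)|}{I_N(t)+h_N}\le\sup_{v\ge0}\frac{|w_N(v)|}{v+h_N}=O_{\mathbb P}(h_N^{-1/2}). \tag{4.3}$$
Time inversion and the reflection principle give, for $h,x>0$,
$$\mathbb P\Big(I_N(T)\ge h,\ \frac{|M_N(T)|}{I_N(T)}>\frac x{\sqrt h}\Big)\le\mathbb P\Big(\sup_{v\le1}|w_N(v)|>x\Big)\le2\,\mathbb P(|\xi|>x). \tag{4.4}$$

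(i) By (4.2), (4.3) and the assumption on $E_N$, there are $\rho_N\to0$ in probability such that
$$|S_N(t)-\theta I_N(t)|\le\rho_N(I_N(t)+h_N)\qquad\text{for all }t\le T.$$
The stopping level equals $\theta h_N$. Since $S_N(\tau_N)\le\theta h_N$, we get $(\theta-\rho_N)I_N(\tau_N)\le(\theta+\rho_N)h_N$. On $\{\tau_N<T\}$ the level is attained, so $(\theta+\rho_N)I_N(\tau_N)\ge(\theta-\rho_N)h_N$. On $\{\tau_N=T\}$, Theorem 3.5 supplies the lower bound. Hence
$$I_N(\tau_N)/h_N\to1\quad\text{in probability}. \tag{4.5}$$
In particular, $I_N(T)\ge I_N(\tau_N)\ge h_N/2$ with probability tending to one. The claim follows from (4.2), (4.3) and the bound on $\operatorname{bias}_N$.

(ii) Under (C) we have $E_N\le\|u^N\|_{L^2}=O_{\mathbb P}(1)$, so (4.5) holds. By (M), $M_N(\tau_N)/\sqrt{h_N}\xrightarrow d\mathcal N(0,1)$.

It remains to control the bias. For $n\le N$ we have $B^n_tZ^N_t=-AX^n_t$, and therefore $\Pi^n_tZ^N_t=Z^n_t$. It follows that
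$$|\operatorname{bias}_N(t)|=\Big|\int_0^t\langle Z^N_v,u^N_v\rangle\,\mathrm dv\Big|\le\sqrt{I_n(T)}\,\|u^N\|_{L^2}+\sqrt{I_N(t)}\,\|(I-\Pi^n)u^N\|_{L^2}.$$
Letting first $N\to\infty$ and then $n\to\infty$, we obtain
$$\sup_{t\le T}\frac{|\operatorname{bias}_N(t)|}{\sqrt{I_N(t)+h_N}}\to0\quad\text{in probability}. \tag{4.6}$$
Now (4.1) follows from (4.2), (4.5), (4.6) and Slutsky's lemma.

(iii) Theorem 3.5 and (4.6) give $\operatorname{bias}_N(T)/I_N(T)=o_{\mathbb P}(h_N^{-1/2})$. Apply (4.4) with $h=(1-\delta)h_N$ and let $\delta\to0$. If $I_N(T)/h_N\to1$, the proof of (ii) applies with $T$ in place of $\tau_N$.

(iv) Use Corollary 3.3 with $x=2\sqrt{\ln N}$. By the Borel–Cantelli lemma, a.s. $I_N(T)\ge h_N/2$ for all large $N$. The probabilities in (4.4) with $h=h_N/2$ and the same $x$ are summable. A second application of the Borel–Cantelli lemma and (4.2) prove the claim. □

**Remark 4.2.**

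(i) The second limit in (4.1) yields asymptotic confidence intervals. Their construction uses neither $B$ nor the class to which it belongs.

(ii) For $F=0$ and $B=\sigma(-A)^{-\gamma}$, the maximum likelihood estimator is asymptotically efficient with variance $\Sigma$ [HR95]. Thus neither the rate nor the variance in (4.1) can be improved uniformly over our classes. We do not claim efficiency for each individual noise, since stopping may discard information.

(iii) For strongly degenerate $\bar B$, the norm $|\cdot|_*$ is large, and (F) is correspondingly restrictive. It always holds for $F=0$.

## 5 Discussion of Examples

Existence of a solution is taken as given in all examples, as expressed by (W).

### 5.1 Noise of a Given Spatial Regularity

Let $B_t=(-A)^{-\gamma}R_t$, with $R$ as in (N1) and $\gamma>1/(2\beta)$. Let $F_t=F(X)(t)$, and suppose that for some $\eta>0$, a.s.
$$\sup_{N}\sup_{t\le T}\big(\|F(X)(t)\|_s+\|F(X^N)(t)\|_s\big)<\infty\qquad\text{for all }s<s^*-2+\eta. \tag{5.1}$$
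For $R=\sigma I$, the hypotheses of [Pas21, Theorem 2.11] imply (5.1), by [Pas21, Proposition 2.4] and the condition $(F_{s,\eta})$ used there.

**Theorem 5.1.** *Assume (5.1).*

*(i) $\check\theta^{\rm full}_N$ satisfies (4.1).*

*(ii) If $\eta>1+1/\beta$, so do $\check\theta_N^{\rm part}$ and $\check\theta_N^{\rm lin}$. Otherwise their errors are $O_{\mathbb P}(N^{-a})$ for every $a<\beta\eta/2$.*

*(iii) If $R$ is deterministic and constant, the errors of $\hat\theta^{\rm full}_N$, $\hat\theta^{\rm part}_N$ and $\hat\theta^{\rm lin}_N$ are a.s. $o(N^{-a})$ for every $a<\min(\beta\eta,1+\beta)/2$.*

*Proof.* Lemma 2.1 gives (F), with a.s. convergence. Put $u^N_t=R_t^{-1}(-A)^\gamma(F_t^N-\hat F_t^N)$.

Suppose $\eta>1+1/\beta$. Then (5.1) holds with $s=2\gamma+2\epsilon$ for some $\epsilon>0$. Hence $u^N$ is uniformly bounded, and
$$\|(I-\Pi^n_t)u^N_t\|\le c\,\|(I-\Pi^n_t)R_t^{-1}(-A)^{-\epsilon}\|_{H\to H}.$$
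As $B_t$ is injective, $\Pi^n_t\to I$ strongly. Since $(-A)^{-\epsilon}$ is compact, the right-hand side tends to zero for each $t$. Dominated convergence gives (C).

If $\eta\le1+1/\beta$, then (2.1) gives $E_N/\sqrt{\ell_N}\le c\lambda_N^{(s^*-2-s)/2}$ for all $s<s^*-2+\eta$. All claims now follow from Theorem 4.1. □

For $R=\sigma I$, under the hypotheses of [Pas21, Theorem 2.11], one has $I_N(T)/h_N\to1$ by [Pas21, Proposition 2.8]. Theorem 4.1(iii) then removes the stopping, and we recover that theorem for $\alpha=\gamma$.

### 5.2 Vanishing Noise Levels

**Example 5.2.** Let $A$ be the Dirichlet Laplacian on a smooth bounded domain $\mathcal D\subset\mathbb R^d$, so that $\beta=2/d$. The Dirichlet heat kernel is dominated by the Gaussian kernel. Therefore
$$\sum_{k\le N}\Phi_k(x)^2\le e\sum_ke^{-\lambda_k/\lambda_N}\Phi_k(x)^2\le e\Big(\frac{\lambda_N}{4\pi}\Big)^{d/2}=O(N).$$
Consider $B_t=(-\Delta)^{-\gamma}\sigma(X_t)$ with a continuous function $\sigma$. Then (N2) holds if $X$ is continuous on $[0,T]\times\overline{\mathcal D}$ and each $\sigma(X_t)$ vanishes only on a null set. In particular, the noise level may vanish at the boundary or change sign.

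For $d=1$ and $\gamma=0$ this is multiplicative space-time white noise, and $s^*-2=-3/2$. By Lemma 2.1, every $F=f(X)+\partial_xg(X)$ with continuous $f$ and $g$ satisfies (F). So $\check\theta_N^{\rm full}$ satisfies (4.1), with rate $N^{-3/2}$, for reaction–diffusion and Burgers equations. The same holds for $\check\theta_N^{\rm lin}$ if $g=0$ and $f(X)/\sigma(X)$ is square integrable on $[0,T]\times\mathcal D$.

### 5.3 Colored Multiplicative Noise on the Torus

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $H=L^2(\mathbb T^d)$ and $A=\Delta-1$. Then $\beta=2/d$ and $s^*=1+2\gamma-d/2$. We identify functions with multiplication operators. Let $\mathcal M_r$ be the closure of the trigonometric polynomials in the norm $\|\cdot\|_{0,r}$. For such multipliers, the bound of Theorem 3.5 is attained.

**Proposition 5.3.** *Assume (F) and (N3), with $m_t\in\mathcal M_r$ for all $t$. Then $I_N(T)/h_N\to1$ in probability.*

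*Proof.* Only the upper bound remains to be shown. Let $\bar X^N$ solve $\mathrm d\bar X^N=-\theta L\bar X^N\mathrm dt+L^{-\gamma}P_N\mathrm dW$ with $\bar X^N_0=0$. Its $k$-th mode has variance at most $\lambda_k^{-2\gamma-1}/(2\theta)$. Taking expectations gives
$$\int_0^T|L\bar X^N_t|_*^2\,\mathrm dt=O_{\mathbb P}(\ell_N),\qquad\int_0^T|L^{1/2}\bar X^N_t|_*^2\,\mathrm dt=O_{\mathbb P}(N). \tag{5.2}$$
For this noise $K=2L^{1+\gamma}$. By Step 2 in the proof of Proposition 3.2, the variable $\bar g_N=(\int_0^T\|L\bar X^N_t\|_{2\gamma}^2\mathrm dt)^{1/2}$ has variance at most $\theta^{-2}$. Also $\mathbb E\bar g_N^2\le h_N$, so $\bar g_N\le\sqrt{h_N}+O_{\mathbb P}(1)$.

The Fejér means $\pi_n$ are contractions on $\mathcal M_r$, by translation invariance. They converge to the identity uniformly on compact subsets. Fix $n$ and define $p$ by $\dot p_t=n(\pi_nm_t-p_t)$, $p_0=\pi_nm_0$. This is an adapted $C^1$ process of trigonometric polynomials of bounded degree. Moreover, $\omega_n:=\sup_t\|p_t-m_t\|_{0,r}\to0$ a.s. as $n\to\infty$.

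Put $Y=X^N-P_N(p\bar X^N)$ and
$$\chi:=LP_N(p\bar X^N)-P_N(pL\bar X^N)=-P_N\big(2\nabla p\cdot\nabla\bar X^N+(\Delta p)\bar X^N\big).$$
Then $Y_0=X_0^N$ and $\mathrm dY=(-\theta LY+f)\mathrm dt+D\,\mathrm dW$, where
$$f=F^N-P_N(\dot p\bar X^N)-\theta\chi,\qquad D=P_N(m-p)(-A)^{-\gamma}+P_Np(I-P_N)(-A)^{-\gamma}.$$

For fixed $n$, we have $|\chi|_*+|P_N(\dot p\bar X^N)|_*\le c_n|L^{1/2}\bar X^N|_*$ with a finite random $c_n$. By (5.2) and (F), $\int_0^T(|f_t|_*^2+|\chi_t|_*^2)\mathrm dt=o_{\mathbb P}(\ell_N)$.

By Lemma 3.4(ii), the first term of $D$ has squared $\|\cdot\|_*$-norm at most $c_0\omega_n^2\ell_N$. For the second term, $P_N(p\Phi_k)\ne0$ requires $\sqrt{\lambda_k-1}\le\sqrt{\lambda_N-1}+n\sqrt d$. Only $o(N)$ indices $k>N$ satisfy this, and each contributes at most $\lambda_N\|p\|_\infty^2$. So the squared norm of this term is $o(\ell_N)$.

Consequently, (3.5) and Lemmas 2.1 and 2.2 show that for every $\epsilon>0$,
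$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\int_0^T|LY_t|_*^2\,\mathrm dt>\epsilon\ell_N\Big)=0. \tag{5.3}$$

Finally,
$$LX^N=P_N(mL\bar X^N)+P_N\big((p-m)L\bar X^N\big)+\chi+LY .$$
The least norm property and Lemma 3.4(i) give
$$|LX^N_t|_t\le\|L\bar X^N_t\|_{2\gamma}+c\big(\omega_n|L\bar X^N_t|_*+|\chi_t|_*+|LY_t|_*\big).$$
Take norms in $L^2(0,T)$, and let first $N\to\infty$ and then $n\to\infty$. The bound on $\bar g_N$, together with (5.2) and (5.3), completes the proof. □

We apply this to
$$\mathrm dX_t=\big(\theta AX_t+f(X_t)+\operatorname{div}g(X_t)\big)\mathrm dt+\sigma(X_t)(-A)^{-\gamma}\mathrm dW_t. \tag{5.4}$$
Let $\mathcal C^a$ denote the Hölder–Zygmund spaces. We use their standard embedding, product, composition and heat semigroup estimates [BCD11, Chapter 2].

**Theorem 5.4.** *Let $d\ge1$, $\gamma\ge0$ and $s^*>0$. Let $f,g,\sigma$ be smooth. Let $X$ be a solution of (5.4) that is continuous on $[0,T]\times\mathbb T^d$, with $X_0\in\mathcal C^{s^*}$ and $\sigma(X)>0$ everywhere. Then*
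$$N^{\frac12+\frac1d}\big(\hat\theta^{\rm full}_N-\theta\big)\xrightarrow d\mathcal N\Big(0,\frac{2\theta(d+2)}{T\Lambda d}\Big).$$
*The same holds for $\hat\theta_N^{\rm lin}$ if $f=0$ and $g=0$, or if $d=1$ and $g=0$. In general, $\hat\theta^{\rm lin}_N-\theta=O_{\mathbb P}(N^{-a})$ for all $a<1/d$. If $g=0$ and $d\ge2$, this holds for all $a<2/d$.*

*Proof.* We first show that $X\in C([0,T];\mathcal C^q)$ for all $q<s^*$. Suppose this is known for some $q\ge0$, where for $q=0$ we mean continuity of $X$.

Then $B_t:H\to\mathcal C^a$ is bounded uniformly in $t$, for every $a<\min(q,s^*-1)$. For $a\ge0$ this follows from $H_{2\gamma}\subset\mathcal C^{s^*-1}$ and the product estimate. For $a<0$ it follows from $H_{2\gamma}\subset L^p\subset\mathcal C^a$ with $p=\max(2,d/|a|)$. By stopping, we may assume that the bound is deterministic.

Let $\Psi$ be the stochastic convolution, and let $\Delta_j$ be the Littlewood–Paley blocks. The functional $h\mapsto(\Delta_je^{\theta uA}B_th)(x)$ on $H$ has norm at most $c\,2^{-ja}e^{-c'4^ju}$. For $0<\epsilon\le1/2$, we also have $\|\Delta_j(e^{\theta uA}-I)v\|_\infty\le c(4^ju)^\epsilon\|\Delta_jv\|_\infty$. The Burkholder–Davis–Gundy inequality therefore gives, for every finite $p$,
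$$\|\Delta_j\Psi_t(x)-\Delta_j\Psi_{t'}(x)\|_{L^p(\Omega)}\le c\,2^{-j(a+1-2\epsilon)}|t-t'|^\epsilon .$$
Kolmogorov's criterion and the Besov embedding imply $\Psi\in C([0,T];\mathcal C^{a'})$ for all $a'<a+1$. The drift $F=f(X)+\operatorname{div}g(X)$ is bounded in $\mathcal C^{q-1}$. The mild formulation now gives $X\in C([0,T];\mathcal C^{q'})$ for all $q'<\min(q+1,s^*)$. Iteration proves the asserted regularity.

Choose $r\in[0,2\gamma]\cap(s^*-1,s^*)$, which is a non-empty set, and $q\in(r,s^*)$. Both $\sigma(X)$ and $1/\sigma(X)$ are continuous in time with values in $\mathcal C^q\subset\mathcal M_r$. Also $X_0\in H_{s^*-1}$, so (N3) holds. Since $\mathcal C^{q-1}\subset H_{s^*-2}$, Lemma 2.1 gives (F). The central limit theorem follows from Proposition 5.3 and Theorem 4.1(iii).

If $f=0$ and $g=0$, the linear and full estimators coincide. If $d=1$ and $g=0$, then $2\gamma<s^*$. Hence $F_t=B_tu_t$ with $u=(-A)^\gamma(f(X)/\sigma(X))\in L^2(0,T;H)$, and (C) holds for the linear estimator.

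For the remaining rates, suppose that $F$ is bounded in $H_s$ with $s^*-2<s\le r$. Lemma 3.4(i) and (2.1) give $E_N/\sqrt{\ell_N}\le c\lambda_N^{(s^*-2-s)/2}$. In general we may let $s\uparrow s^*-1$. If $g=0$ and $d\ge2$, we may let $s=r\uparrow s^*$. Theorem 4.1(i) gives the claims. □

## 6 Further Research

- Noise of transport type lies outside (N1)–(N3). Remark 3.6(ii) shows that the constant in Theorem 3.5 need not survive feedback of that strength.
- When $I_N(T)$ is much larger than $h_N$, stopping is wasteful. A limit law for $\hat\theta_N$ in that regime is not obtained here.
- With observations that are discrete in time, the matrix $Q_t$ has to be estimated. The sampling frequency needed to preserve (4.1) remains to be determined.

## Bibliography

[ACP23] R. Altmeyer, I. Cialenco, and G. Pasemann, *Parameter estimation for semilinear SPDEs from local measurements*, Bernoulli **29** (2023).

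[BCD11] H. Bahouri, J.-Y. Chemin, and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[CCG20] Z. Cheng, I. Cialenco, and R. Gong, *Bayesian estimations for diagonalizable bilinear SPDEs*, Stochastic Process. Appl. **130** (2020), 845–877.

[CGH11] I. Cialenco and N. Glatt-Holtz, *Parameter estimation for the stochastically perturbed Navier–Stokes equations*, Stochastic Process. Appl. **121** (2011), 701–724.

[Cia18] I. Cialenco, *Statistical inference for SPDEs: an overview*, Stat. Inference Stoch. Process. **21** (2018), 309–329.

[CL09] I. Cialenco and S. V. Lototsky, *Parameter estimation in diagonalizable bilinear stochastic parabolic equations*, Stat. Inference Stoch. Process. **12** (2009), 203–219.

[GCZ26] Z. Guo, I. Cialenco, and M. Zhong, *Identification of diffusion and reaction functions from stochastic diffusion-reaction PDEs*, arXiv:2612.29595 (2026).

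[GL19] C. Godrèche and J.-M. Luck, *Characterising the nonequilibrium stationary states of Ornstein–Uhlenbeck processes*, J. Phys. A **52** (2019), 035002.

[HKR93] M. Huebner, R. Khasminskii, and B. L. Rozovskii, *Two examples of parameter estimation for stochastic partial differential equations*, Stochastic Processes, Springer, 1993, 149–160.

[HR95] M. Huebner and B. L. Rozovskii, *On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's*, Probab. Theory Relat. Fields **103** (1995), 143–163.

[JR24] J. Janák and M. Reiß, *Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements*, arXiv:2303.00074 (version of 2024).

[Len77] E. Lenglart, *Relation de domination entre deux processus*, Ann. Inst. H. Poincaré B **13** (1977), 171–179.

[LHY26] Y. Li, Y. Hu, and L. Yan, *Exact temporal variations and parameter estimation for space–time fractional stochastic heat equations driven by multiplicative noise*, arXiv:2610.04564 (2026).

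[LR99] S. V. Lototsky and B. L. Rozovskii, *Spectral asymptotics of some functionals arising in statistical inference for SPDEs*, Stochastic Process. Appl. **79** (1999), 69–94.

[LS01] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II*, 2nd ed., Springer, 2001.

[Pas21] G. Pasemann, *Parameter Estimation for Semilinear Stochastic Partial Differential Equations*, dissertation, Technische Universität Berlin, 2021.

[PS20] G. Pasemann and W. Stannat, *Drift estimation for stochastic reaction-diffusion systems*, Electron. J. Stat. **14** (2020), 547–579.

[PT07] J. Pospíšil and R. Tribe, *Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise*, Stoch. Anal. Appl. **25** (2007), 593–611.

[Wil72] J. C. Willems, *Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates*, Arch. Rational Mech. Anal. **45** (1972), 352–393.
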